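\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\spn}{\operatorname{span}}

\title{On the arbitrary effect of the number of inner steps in the
multi-step extended maximum residual Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-step extended maximum residual Kaczmarz method makes $\omega$ random
column projections before each greedy row projection, and its known error bound
decreases with $\omega$. The true dependence on $\omega$ is studied for the zero
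initial vector and matrices with orthogonal columns of equal length. For every
eventually constant sequence $q_1,q_2,\ldots$ in $[0,1)$ and every $\delta>0$, an
inconsistent system is constructed on which, for each $\omega$, the convergence
factor equals $q_\omega$ with probability at least $1-\delta$. No other sequence
can be realized in this sense. In particular, the method can terminate exactly for
a prescribed finite set of $\omega$ and run at essentially its worst-case rate for
all the others. Positive factors can be prescribed even with unit rows. For
Gaussian right-hand sides, a fixed tolerance and finitely many $\omega$, the
iteration counts can be prescribed up to a small relative error and an additive
constant.
\end{abstract}

\section{Introduction}\label{sec1}
Consider an inconsistent linear system
\begin{equation}\label{eqsys}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
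whose least squares solution $x_*=A^\dagger b$ is to be computed by row
projections. The randomized Kaczmarz method \cite{SV} needs a consistent
right-hand side. The randomized extended Kaczmarz method \cite{ZF} supplies one of
the form $b-z_k$, where $z_k$ is produced by column projections, and a tight bound
for this method was given in \cite{Du}. The extension was combined with maximum
residual selection in \cite{PP,Popa} and with repeated row steps in \cite{BW}.
For consistent systems, see \cite{Nutini,DG} on greedy selection and \cite{YD} for
tight bounds on cyclic selection.

Xiao, Yin and Zheng \cite{XYZ} introduced the multi-step extended maximum residual
Kaczmarz (MEMRK) method, in which $\omega$ column steps precede each greedy row
step. Their error bound decreases with $\omega$, and so do the iteration counts in
their experiments. They leave the choice of the best $\omega$ open. One may hope
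that a sharper analysis would show that a more accurate $z_k$ never hurts, or that
the speed is unimodal in $\omega$, or that a good $\omega$ can be read off from $A$.

For GMRES, hopes of this kind are known to fail. Any nonincreasing convergence
curve is possible \cite{GPS}, curves can largely be prescribed for the restarted
method \cite{DTM}, and GMRES(1) can terminate on a system on which GMRES(2)
stagnates \cite{Embree}. These works suggested the form of our statements, although
the constructions are different. We know of no earlier result of this type for an
extended Kaczmarz method.

In this paper all three hopes are shown to fail for the MEMRK method, already for
$x_0=0$ and $A^TA=\sigma^2I$. On one matrix, each of finitely many suitable
right-hand sides can be given its own eventually constant sequence of convergence
factors, each factor being attained with high probability
(Theorem \ref{thmmain}). The factors range from exact termination to the worst-case
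bound, whose constant is attained asymptotically. Neither ``eventually constant''
nor ``with high probability'' can be removed (Theorem \ref{thmconverse}). Two further
constructions, for which we do not bound the number of rows, show that the effect
needs neither special right-hand sides nor badly scaled rows. The first prescribes
finitely many iteration counts approximately, at a fixed tolerance and for Gaussian
$b$ (Theorem \ref{thmgauss}). The second prescribes positive convergence factors
for a suitable $b$ and a matrix with unit rows (Theorem \ref{thmunit}).

Three sections follow. Section \ref{sec2} recalls the method and proves the results.
Section \ref{sec3} works out a small example, and Section \ref{sec4} contains
conclusions and open questions.

\section{The dependence on the number of inner steps}\label{sec2}
This section starts from the method and its known bound, and then gives the
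constructions. We write $A^{(i)}$ and $A_{(j)}$ for the rows and columns of $A$,
which are assumed nonzero, $x^{(j)}$ for the entries of a vector, $\|\cdot\|$ for
the Euclidean norm, and $\hat x=x/\|x\|$. Let
\[
\alpha=1-\frac{\sigma_{\min}^2(A)}{\|A\|_F^2},\qquad
\gamma=m\max_{1\le i\le m}\|A^{(i)}\|^2 .
\]
The method is stated in Algorithm \ref{alg}. Ties may be broken in any way unless
we say otherwise.

\begin{algorithm}[!htbp]
\caption{The MEMRK method \cite{XYZ} with the zero initial vector}\label{alg}
\begin{algorithmic}[1]
\State Set $x_0=0$ and $z_0=b$
\For{$k=0,1,2,\ldots$}
\State Set $z=z_k$
\For{$t=1,\ldots,\omega$}
\State Draw $j$ with probability $\|A_{(j)}\|^2/\|A\|_F^2$ and replace $z$ by
$z-\frac{A_{(j)}^Tz}{\|A_{(j)}\|^2}A_{(j)}$
\EndFor
\State Set $z_{k+1}=z$ and $r_k=b-z_{k+1}-Ax_k$
\State Choose $i$ maximizing $|r_k^{(i)}|$ and set
$x_{k+1}=x_k+\frac{r_k^{(i)}}{\|A^{(i)}\|^2}(A^{(i)})^T$
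\EndFor
\end{algorithmic}
\end{algorithm}

The estimate of \cite{XYZ} is restated below for comparison, with the expectation
made explicit. It is not used in our proofs.

\begin{theorem}[\cite{XYZ}]\label{thmXYZ}
Let $0<\alpha_1<1$ and $\nu=1-\alpha_1^2\sigma_{\min}^2(A)/\gamma$. With a constant
$C$ depending only on $A$ and $\alpha_1$,
\[
\E\|x_k-x_*\|^2\le\bigl(\nu^k+C\nu^{k-\lfloor k/2\rfloor}
+C\alpha^{\omega\lfloor k/2\rfloor}\bigr)\|x_*\|^2 .
\]
\end{theorem}

The \emph{convergence factor} of a run and its \emph{iteration count} at tolerance
$\varepsilon$ are
\[
\rho=\limsup_{k\to\infty}\|x_k-x_*\|^{2/k},\qquad
{\rm IT}=\min\{k:\|x_k-x_*\|^2\le\varepsilon\|x_*\|^2\}.
\]
From now on all matrices satisfy
\begin{equation}\label{eqorth}
A^TA=\sigma^2I_n,\qquad \sigma>0,\quad m>n .
\end{equation}
The columns are then drawn uniformly, and $\alpha=1-1/n$. Rows are written as
vectors of $\R^n$. We call $|a^Tu|$ the \emph{residual of the row $a$ at $u$} and put
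$P_a=I-\hat a\hat a^T$.

Four lemmas prepare the constructions. The first uses the known relation between
the column steps and coordinate descent \cite{Dum}, and the standard bound for the
maximum residual rule \cite[Section 4.1]{Nutini}.

\begin{lemma}\label{lemred}
Let $y_k$ agree with $x_*$ in the positions of the columns drawn before outer
iteration $k$, and be zero elsewhere. Put $u_k=y_{k+1}-x_k$. Then step $k$ selects a
row $a$ of largest residual at $u_k$, and
\begin{equation}\label{eqrec}
y_{k+1}-x_{k+1}=P_au_k .
\end{equation}
Moreover, $\rho\le1-\sigma^2/\gamma$ almost surely, for every $\omega$.
\end{lemma}

\begin{proof}
If $z=b-Ay$, then $A_{(j)}^Tz/\sigma^2=(x_*-y)^{(j)}$, so a step with column $j$
replaces $y^{(j)}$ by $x_*^{(j)}$. Hence $z_k=b-Ay_k$ and $r_k=Au_k$, which gives
\eqref{eqrec}. Almost surely $y_k=x_*$ for all large $k$. From then on
$u_k=x_*-x_k$ and
\[
\|u_{k+1}\|^2=\|u_k\|^2-\frac{\|Au_k\|_\infty^2}{\|a\|^2}
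\le\Bigl(1-\frac{\sigma^2}{\gamma}\Bigr)\|u_k\|^2 .\qedhere
\]
\end{proof}

Thus the iterates $x_k$ depend on $b$ only through $x_*$. It suffices to construct
$A$ and $x_*$, since $b=Ax_*+\tilde r$ with $0\ne\tilde r\in\mathcal N(A^T)$ then makes
\eqref{eqsys} inconsistent.

In each construction $n=N+D$. We put $X=\spn\{e_1,\ldots,e_N\}$ and denote by $J_k$
the set of indices in $\{1,\ldots,N\}$ that are drawn for the first time in outer
iteration $k$.

\begin{lemma}\label{lemevent}
Let $W\ge1$, $0<\delta<1$, $n\ge4W(W+D)/\delta$ and $K_0=\lceil n\ln(4n/\delta)\rceil$.
Let $\mathcal E$ be the event that the first $W$ draws are distinct elements of
$\{1,\ldots,N\}$ and the first $K_0$ draws contain every column. Then
$\Pr(\mathcal E)\ge1-\delta/2$, and on $\mathcal E$
\[
\min\{|J_0|,W\}=\min\{\omega,W\},\qquad y_k=x_*\quad(k\ge K_0).
\]
\end{lemma}

\begin{proof}
The two requirements fail with probabilities at most $W(W+D)/n\le\delta/4$ and
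$ne^{-K_0/n}\le\delta/4$. The last two assertions follow from the definitions.
\end{proof}

\begin{lemma}\label{lemfill}
Let $B\ne0$ have $n$ columns and let $c>0$. One can append
$n\lceil3\|B\|_F^2/c^2\rceil$ nonzero rows of norm less than $c$ so that
\eqref{eqorth} holds. If $B$ has rank $n$ and $c$ is small enough, no appended row
has the largest residual at any $u\ne0$.
\end{lemma}

\begin{proof}
The matrix $G=(2\|B\|_F^2I-B^TB)^{1/2}$ is nonsingular, and its rows have squared norm
at most $2\|B\|_F^2$. Append $p=\lceil3\|B\|_F^2/c^2\rceil$ copies of $G/\sqrt p$.
For the last claim take $c\le\min_{\|u\|=1}\|Bu\|_\infty$.
\end{proof}

The fourth lemma is the classical zigzag between two lines, with a convenient
scaling. For orthonormal vectors $f,w$ and $0\le q<1$, define a pair of rows and a
unit vector by
\[
\Z(f,w,q)=\Bigl\{f+\sqrt{\tfrac{q}{1-q}}\,w,\ \ \tfrac{1}{\sqrt{1-q}}\,w\Bigr\},
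\qquad f^+=\sqrt q\,f-\sqrt{1-q}\,w .
\]

\begin{lemma}\label{lemzig}
The two rows $a,a'$ of $\Z(f,w,q)$ have squared norm $1/(1-q)$. Their residuals are
$1,0$ at $f$ and $0,1$ at $f^+$. Moreover, $P_af=\sqrt q\,f^+$ and
$P_{a'}f^+=\sqrt q\,f$.
\end{lemma}

\begin{proof}
Substitute $\hat a=\sqrt{1-q}\,f+\sqrt q\,w$ and $\hat a'=w$.
\end{proof}

We come to the main result. In its proof, the first row step records how many
columns have been drawn. A pair of long rows then occupies the method until $z_k$
is exact. Finally, the record decides in which of several planes the remaining
error zigzags.

\begin{theorem}\label{thmmain}
Let $R,W\ge1$ be integers, $0<\delta<1$, and
\[
n=\lceil8W(W+RW+4)/\delta\rceil,\qquad K=4\lceil n\ln(4n/\delta)\rceil+1 .
\]
Let arbitrary numbers $q_{r,\omega}\in[0,1)$ be given for $1\le r\le R$ and
$1\le\omega\le W$, and put $q_{r,\omega}=q_{r,W}$ for $\omega>W$. There are a matrix
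$A$ satisfying \eqref{eqorth} and vectors $b_1,\ldots,b_R\notin\mathcal R(A)$ with
the following property. For each $r$ and each $\omega\ge1$, with probability at
least $1-\delta$, the run for $Ax=b_r$ has an index $k_0\le K$ such that
\begin{equation}\label{eqcurve}
\|x_k\|\le\delta\|x_*\|\quad(k\le k_0),\qquad
\|x_k-x_*\|^2=q_{r,\omega}^{\,k-k_0}\|x_{k_0}-x_*\|^2\quad(k>k_0).
\end{equation}
Here $x_*\ne0$, so that $\rho=q_{r,\omega}$. Moreover, with
$\bar q=\max q_{r,\omega}$ and an absolute constant $C$, we have
$m\le n^C/(1-\bar q)$, and if $1-\bar q\le n^{-C}$, then
\begin{equation}\label{eqsharp}
1-(1+\delta)\frac{\sigma^2}{\gamma}\le\bar q\le1-\frac{\sigma^2}{\gamma}.
\end{equation}
\end{theorem}

\begin{proof}
Let $D=RW+4$ and $N=n-D$. Then $N\ge7n/8\ge42/\delta$, Lemma \ref{lemevent} applies,
and $K=4K_0+1$. Name the last $D$ coordinate vectors $e_{N+1},v,g,h$ and $w_{r,s}$
$(r\le R,\ s\le W)$. Put
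\[
\one=e_1+\cdots+e_N,\qquad x_{*,r}=\one+\frac rR\,e_{N+1},\qquad
\lambda=\frac1{\sqrt{N-1}},\qquad \Theta=N^2+5+\frac5N .
\]
The vector $x_{*,r}$ will be the solution for $b_r$.

\emph{The matrix.} The first two groups of rows are
\begin{itemize}
\item[(a)] $d_j=2e_j+\one/N+Nv+h$ for $1\le j\le N$;
\item[(b)] the pair $4\Theta\,\Z(h,g,4^{-1/K_0})$.
\end{itemize}
Note that $\|d_j\|^2=\Theta$, that $d_i^Td_j=\Theta-4$ for $i\ne j$, and that
$d_j^Tx_{*,r}=3$. Let $h_1=h,h_2,\ldots$ be the vectors obtained by applying the two
projectors of (b) alternately, as in Lemma \ref{lemzig}. Thus
$\|h_k\|=2^{-(k-1)/K_0}$. For $1\le j,S\le N$ and $k\ge1$ define
\[
t_S=\frac{2+S/N}{\Theta}\le\frac3{N^2},\qquad \tilde x_k=t_S(d_j-h+h_k).
\]
Then $\|\tilde x_k\|\le t_S\sqrt\Theta\le3/N$. Since $6t_S\le1/N$,
\[
d_i^T\tilde x_k\in[\,t_S(\Theta-6),\,t_S\Theta\,]\subset[2,3],\qquad
\|x_{*,r}-\tilde x_k\|^2\ge N-6t_S>N-1 .
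\]
Consequently, if $y$ is obtained from $x_{*,r}$ by setting any set of entries to zero,
\begin{equation}\label{eqpartial}
\|y-\tilde x_k\|_\infty\le1,\qquad\lambda\|y-\tilde x_k\|<2,\qquad
|d_i^T(y-\tilde x_k)|\le3,
\end{equation}
and for $y=x_{*,r}$ we also have
\begin{equation}\label{eqfull}
|d_i^T(x_{*,r}-\tilde x_k)|\le1<\lambda\|x_{*,r}-\tilde x_k\| .
\end{equation}
At $y-\tilde x_k$, one row of (b) has residual zero and the other has residual
\[
\psi_k=4(2+S/N)\,2^{-(k-1)/K_0}.
\]
Let $k_0=k_0(r,j,S)$ be the first $k\ge1$ with
$\psi_k<\lambda\|x_{*,r}-\tilde x_k\|$. Since $\psi_k>4$ for $k\le K_0$ and
$\psi_K<1$, we have $K_0<k_0\le K$. Let $f_{r,j,S}$ be the unit vector in the
direction of $x_{*,r}-\tilde x_{k_0}$. The third group of rows is
\begin{itemize}
\item[(c)] the pairs $\lambda\,\Z(f_{r,j,S},w_{r,s},q_{r,s})$ with $s=\min\{S,W\}$,
for all $r,j,S$.
\end{itemize}
Complete (a)--(c) by Lemma \ref{lemfill} with $c=\lambda$, and let $m_0$ be the
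resulting number of rows. Then append $m_0$ copies of $I_n$. This is the matrix $A$.
It satisfies \eqref{eqorth} with $\sigma^2\ge m_0$ and $m=(n+1)m_0$.

The first $N$ entries of $x_{*,r}-\tilde x_{k_0}$ equal $1-t_S/N$, except the $j$th,
which is smaller by $2t_S$. The next entry is $r/R$. The ratios of these entries
determine $j$, $S$ and $r$, so no two of the vectors $f_{r,j,S}$ are parallel. Their
inner products are positive, because $x_{*,r}-\tilde x_{k_0}$ is within distance $2$
of $\one$ and $\|\one\|>6$. By \eqref{eqpartial}, \eqref{eqfull} and the definition
of $k_0$, it follows that
\begin{equation}\label{eqown}
\begin{gathered}
\text{at $f_{r,j,S}$ the first row of its own pair has residual $\lambda$,}\\
\text{and every other row of $A$ has a smaller residual.}
\end{gathered}
\end{equation}

\emph{The run up to $k_0$.} Fix $r$ and $\omega$, assume $\mathcal E$, and let
$S=|J_0|$. At $u_0=y_1$ the rows $d_j$ with $j\in J_0$ have residual $2+S/N$, and all
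other rows have residual less than $2$. Hence $x_1=t_Sd_j=\tilde x_1$ for some
$j\in J_0$.

Suppose that $x_k=\tilde x_k$ with $1\le k<k_0$. Then $u_k$ is orthogonal to all the
vectors $w_{r',s'}$, so the rows (c) have residuals at most $\lambda\|u_k\|$. If
$k\le K_0$, then $\psi_k>4$ exceeds all other residuals by \eqref{eqpartial}. If
$k>K_0$, then $u_k=x_{*,r}-\tilde x_k$ and $\psi_k\ge\lambda\|u_k\|>1$. By
\eqref{eqpartial} and \eqref{eqfull}, only a row of (c) could reach $\psi_k$, and
only if $u_k$ were parallel to some $f_{r',j',S'}$. This is excluded by
\eqref{eqown}, since a row of (b) has residual at least $\lambda$ at $\hat u_k$.
In both cases the row of (b) with residual $\psi_k$ is selected. It is orthogonal to
$y_{k+1}$, and so $x_{k+1}=\tilde x_{k+1}$. This proves the first part of
\eqref{eqcurve}.

\emph{The run after $k_0$.} Write $f=f_{r,j,S}$, $w=w_{r,s}$ and $q=q_{r,s}$, where
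$s=\min\{S,W\}$. By Lemma \ref{lemevent}, $q=q_{r,\omega}$. The error $u_{k_0}$ is a
multiple of $f$. By \eqref{eqown} and Lemma \ref{lemzig}, a step maps $f$ to
$\sqrt q\,f^+$. At $f^+$, the rows of $A$ are of three kinds:
\begin{itemize}
\item a row $a$ orthogonal to $w$ has residual $\sqrt q\,|a^Tf|<\lambda$;
\item the first row of a pair $\lambda\Z(f',w,q)$ has residual
$\lambda\sqrt q\,(1-f^Tf')<\lambda$;
\item all remaining rows are parallel to $w$, and one of them has residual $\lambda$.
\end{itemize}
So a row parallel to $w$ is selected, and $f^+$ is mapped to $\sqrt q\,f$. Induction
gives the second part of \eqref{eqcurve}.

\emph{The size and the sharpness.} The groups (a)--(c) contain $N+2+2RN^2$ rows. The
squared norms in (a) and (b) are bounded by a fixed power of $n$, since
$1/\delta\le n$ and $1-4^{-1/K_0}\ge3/(4K_0)$. The largest squared norm in (c) is
$\lambda^2/(1-\bar q)$. Lemma \ref{lemfill} now gives the bound on $m$. If
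$1-\bar q\le n^{-C}$ with $C$ large enough, a longest row of $A$ lies in (c), and
\[
\frac{\gamma}{\sigma^2}\le\frac{n+1}{(N-1)(1-\bar q)}\le\frac{1+\delta}{1-\bar q}.
\]
Here we used $D+2\le\delta n/4$ and $N-1\ge n/2$. This is the left inequality of
\eqref{eqsharp}, and the right one follows from Lemma \ref{lemred}.
\end{proof}

Two choices of the numbers $q_{r,\omega}$ are of particular interest. First, let
$R=1$, and prescribe the factor $0$ on a finite set $\Omega$ and a factor $\bar q$
close to $1$ elsewhere. With probability at least $1-\delta$, a run with
$\omega\in\Omega$ finds $x_*$ exactly within $K+1$ steps, where $K$ does not depend on
$\bar q$. For every $\omega\notin\Omega$, however,
\[
\E\|x_k-x_*\|^2\ge(1-\delta)^3\Bigl(1-(1+\delta)\frac{\sigma^2}{\gamma}\Bigr)^k
\|x_*\|^2\qquad(k\ge0).
\]
Hence, for any $\omega$, Theorem \ref{thmXYZ} cannot be improved to a convergence
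factor $1-c\,\sigma_{\min}^2(A)/\gamma$ with $c>1$.

Second, let $R=W$, with $q_{r,r}=0$ and $q_{r,\omega}=\bar q$ for the other
$\omega\le W$. Each $b_r$ then has an $\omega$ that terminates, but every fixed $\omega$
gives the factor $\bar q$ for all but one of the right-hand sides. So no rule that
looks only at $A$ can always choose a good $\omega$.

The next theorem shows that the description in Theorem \ref{thmmain} is complete.

\begin{theorem}\label{thmconverse}
Let $A$ satisfy \eqref{eqorth}, fix $b$, and break ties by the smallest index.
Suppose that for each $\omega$ we have $\rho=q_\omega$ with probability greater than
$1/2$. Then $q_\omega\in[0,1)$, and $q_\omega$ is constant for $\omega\ge n\ln(2n)$.
If each of these probabilities equals one, then the whole sequence is constant.
\end{theorem}

\begin{proof}
Lemma \ref{lemred} gives $q_\omega<1$. For $\omega\ge n\ln(2n)$ the event $y_1=x_*$
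has probability at least $1/2$, so it meets the event $\rho=q_\omega$. When
$y_1=x_*$, the sequence $\{x_k\}$ is one fixed sequence, independent of $\omega$.
For the last claim, consider the event that only column $k+1$ is drawn in outer
iteration $k$, for $0\le k<n$. It has positive probability for every $\omega$, and it
always produces the same sequence $\{x_k\}$.
\end{proof}

The right-hand sides in Theorem \ref{thmmain} are special. At a fixed tolerance, the
same behavior can be built into the matrix for most right-hand sides at once. The
record of $\omega$ is now the number of nearly vanishing entries of the error.

\begin{theorem}\label{thmgauss}
Let $W\ge1$ and $0<\delta<1$. There are integers $n$ and $K$, depending only on $W$
and $\delta$, such that the following holds. For every $\varepsilon\in(0,1/2]$ and all
positive integers $\ell_1,\ldots,\ell_W$ there is a matrix $A$ satisfying
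\eqref{eqorth} such that, for each $\omega\le W$,
\begin{equation}\label{eqIT}
(1-\delta)\ell_\omega\le{\rm IT}\le\ell_\omega+K
\end{equation}
with probability at least $1-\delta$ over $b\sim N(0,I_m)$ and the independent
column draws.
\end{theorem}

\begin{proof}
Under \eqref{eqorth}, $x_*=A^Tb/\sigma^2$ is an isotropic Gaussian vector. Since
\eqref{eqrec} is homogeneous, we may take $x_*$ uniform on the unit sphere. Let
$D=W+2$, name the last coordinate vectors $g,h,w_1,\ldots,w_W$, and put
$Y=X\oplus\spn\{g,h\}$ and $\Delta=\delta/20$. Choose $N$ large, so that in particular
Lemma \ref{lemevent} applies, and then $\tau\in(0,1/2)$ small, so that
\begin{equation}\label{eqentries}
2\tau\le|x_*^{(j)}|\le\frac{\Delta}{2W+2}\qquad(1\le j\le n)
\end{equation}
fails with probability at most $\delta/4$. Define $q_s\in(0,1)$ by
$q_s^{\ell_s}=\varepsilon e^{-5\Delta}$.

\emph{The matrix.} An $\eta$-net of a set is a finite subset within distance $\eta$
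of each of its points. Let $\mathcal D$ be a $\tau$-net of the unit vectors in $X$ with
at most $W$ nonzero entries. For $\eta=1/2,1/3,\ldots$, let $\mathcal F_\eta$ be an
$\eta$-net of the unit sphere of $Y$. For a unit vector $f$, let $s(f)$ be the number
of $j\le N$ with $|f^{(j)}|<\tau$ if this number lies in $\{1,\ldots,W\}$, and let
$s(f)=1$ otherwise. Take the rows
\begin{itemize}
\item[(a)] $d+\tau h$ for $d\in\mathcal D$;
\item[(b)] the pair $L\,\Z(h,g,1/2)$;
\item[(c)] $\frac{1-\eta}2\bigl(f+\sqrt{q_s/(1-q_s)}\,w_s\bigr)$ with $s=s(f)$, for
$f\in\mathcal F_\eta$;
\item[(d)] $Mw_s$ for $1\le s\le W$.
\end{itemize}
They span $\R^n$, so Lemma \ref{lemfill} completes them by rows that do not affect the
iteration. We choose $L$, $M$ and $\eta$ in this order.

To choose $L$, disregard the selection rule and consider the following formal runs of
\eqref{eqrec}. The columns drawn in each outer iteration are specified, with
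$y_1\in X$. Step $0$ uses a row of (a) whose support meets $J_0$, and all later steps
use rows of (b) or (d). For each specification, $u_k$ is a linear function of $x_*$
that does not depend on $L$ or $M$. For $k\ge1$ its component in $\spn\{g,h\}$ is
\[
-\frac{\tau\,d^Ty_1}{1+\tau^2}\,\Pi h+
\bigl(\text{a vector depending only on $g^Tx_*$ and $h^Tx_*$}\bigr),
\]
where $\Pi$ is a product of projectors of (b). By Lemma \ref{lemzig}, $\Pi h\ne0$, so
this component is almost surely nonzero. There are finitely many specifications up
to step $K_0$. Hence there is $L=L(W,\delta)\ge1$ such that, outside an event of
probability at most $\delta/8$,
\begin{equation}\label{eqwait}
\text{in all formal runs, a row of (b) has residual at least $1$ at $u_k$ for
$1\le k\le K_0$.}
\end{equation}
Next take $M$, independent of $\eta$, so that $M\min\{\tau,\min_s\sqrt{1-q_s}\}$ is at
least twice the norm of every row in (a)--(c).

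Fix $\omega\le W$ and an outcome satisfying $\mathcal E$, \eqref{eqentries} and
\eqref{eqwait}. Such outcomes have probability at least $1-7\delta/8$. We show that
\eqref{eqIT} holds, for every way of breaking ties, once $\eta$ is small enough.
By Fatou's lemma, one sufficiently small $\eta$ then gives the theorem for all
$\omega\le W$.

\emph{The first step.} The vector $u_0=y_1\in X$ has $\omega$ nonzero entries. The best
row of (a) has residual at least $(1-\tau^2/2)\|y_1\|$, while the rows (b)--(d) have
residuals at most $\|y_1\|/2$. So a row $d+\tau h$ is selected, with $d$ or $-d$ within
$\tau$ of $\hat y_1$. As $x_1$ is the projection of $y_1$ onto this row,
\begin{equation}\label{eqfirst}
\|x_1-y_1\|\le2\tau\|y_1\|\le\tau/10 .
\end{equation}

\emph{The waiting phase.} Let $Q$ be the orthogonal projector onto $X^\perp$. As long
as only rows of (b) and (d) are used after step $0$, we have $(I-Q)x_k=(I-Q)x_1$.
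By \eqref{eqrec} and \eqref{eqentries}, both $Q(y_k-x_k)$ and $Qu_k$ then have norm at
most $\|y_1\|+\|Qx_*\|_1\le\Delta$. It follows that
\[
\|x_k\|\le\|y_1\|+\|Qx_*\|+\Delta\le2\Delta,\qquad\|u_k\|\le1.1,
\]
and that every row of (a) has residual at most $3\Delta<0.15$ at $u_k$. For
$k\ge K_0$ we also have $u_k=x_*-x_k$ and $\|u_k\|\ge0.9$.

If $u_k\notin Y$, then $|w_s^Tu_k|=|w_s^Tx_*|\ge2\tau$ for some $s$, and a row of (d) is
selected by the choice of $M$. This happens at most $W$ times. If $u_k\in Y$, the rows
(c) have residuals less than $\|u_k\|/2$. A row of (b) is then selected when $k<K_0$,
by \eqref{eqwait}, and also when $k\ge K_0$ and its residual is at least $\|u_k\|/2$.

This phase therefore lasts until the first index $k_0\ge K_0$ at which $u_{k_0}\in Y$
and both rows of (b) have residuals less than $\|u_{k_0}\|/2$. From step $K_0$ on, each
use of (b) after the first halves the squared norm of the component in $\spn\{g,h\}$.
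After $i\ge1$ such uses the residuals of (b) are thus at most $L\Delta2^{-(i-1)/2}$.
Hence
\[
k_0\le K:=K_0+W+1+\lceil2\log_2L\rceil .
\]
Ties allow only finitely many runs up to $k_0$, and these runs do not depend on $\eta$.

\emph{The last phase.} Let $u=u_{k_0}$ and $q=q_\omega$. By \eqref{eqentries} and
\eqref{eqfirst}, $|\hat u^{(j)}|\le\tau/9$ for $j\in J_0$, and
$|\hat u^{(j)}|>1.7\tau$ for the other $j\le N$. So $s(f)=\omega$ for all $f$ near
$\pm\hat u$.

Suppose that $u_{k_0+2i}$ lies in $Y$ and tends to $q^iu$ as $\eta\to0$, which is true
for $i=0$. The largest residual in (c) tends to $\|q^iu\|/2$, and all residuals in (a),
(b) and (d) have smaller limits. For small $\eta$ a row of (c) is therefore selected,
and its vector $f$ approaches $\{\hat u,-\hat u\}$. By Lemma \ref{lemzig},
\[
u_{k_0+2i+1}=q^{i+1/2}\|u\|\bigl(\sqrt q\,\hat u\pm\sqrt{1-q}\,w_\omega\bigr)+o(1),
\qquad u_{k_0+2i+1}\in Y\oplus\R w_\omega .
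\]
By the choice of $M$, the next row is $Mw_\omega$. So $u_{k_0+2i+2}$ lies in $Y$ and
tends to $q^{i+1}u$. By induction, $\|u_{k_0+j}\|^2\to q^j\|u\|^2$ for
$0\le j\le\ell_\omega$.

Finally, $e^{-5\Delta}\le(1-2\Delta)^2\le\|u\|^2\le e^{4\Delta}$. The limit is thus less
than $\varepsilon$ for $j=\ell_\omega$. For $j\le(1-\delta)\ell_\omega$ it is at least
$\varepsilon^{1-\delta}e^{-\delta/2}>\varepsilon$. Before $k_0$ the squared error is at
least $0.81>\varepsilon$. This proves \eqref{eqIT}.
\end{proof}

Both constructions use rows of very different lengths. The last one uses unit rows,
for which the maximum residual rule coincides with the weighted rule of
\cite{Nutini,DG}. There is no waiting phase. Instead, $x_k$ follows $y_k$ closely, and
the record of $\omega$ is kept in the small difference $y_k-x_k$.

\begin{theorem}\label{thmunit}
Let $0\le\omega_0<W$ be integers and $0<\delta<1$. Let numbers $q_\omega\in(0,1)$ be
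given for $\omega>\omega_0$, with $q_\omega=q_W$ for $\omega>W$, and let $p$ be the number
of distinct values among them. Let $n$ be any integer such that
\[
n\ge\frac{4W(W+2p)}{\delta},\qquad\max_{\omega>\omega_0}q_\omega<1-\frac{8p}{n-1}.
\]
There is an inconsistent system whose matrix has unit rows and satisfies
\eqref{eqorth}, such that
\begin{itemize}
\item[\rm(i)] for $\omega\le\omega_0$, the method reaches $x_*$ after finitely many steps
almost surely, and $\E\|x_k-x_*\|^2=\alpha^{\omega k}\|x_*\|^2$;
\item[\rm(ii)] for each $\omega>\omega_0$, with probability at least $1-\delta$,
\[
\|x_{k+1}-x_*\|^2=q_\omega\|x_k-x_*\|^2>0\qquad\text{for all }k>\lceil n\ln(4n/\delta)\rceil .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $D=2p$, and name the last coordinate vectors $v_q,w_q$, two for each value $q$.
Define $\phi_q\in(0,\pi/4)$ by $\cos^22\phi_q=q$. Then
\begin{equation}\label{eqphi}
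\sin^2\phi_q\ge\frac{1-q}4>\frac{2p}{n-1}.
\end{equation}
We shall choose, in this order, a small angle $\theta>0$, a solution $x_*\in X$ whose
first $N$ entries lie in $[1,2]$, and an angle $\theta_0\in(0,\theta)$. The constants in
$O(\theta)$ depend only on $n$. For nonempty $J\subset\{1,\ldots,N\}$, let $x_J$ agree
with $x_*$ on $J$ and vanish elsewhere.

\emph{The matrix.} We define rows together with a finite family of unit vectors, called
directions. Each direction has a type $q$ and an index set.
\begin{itemize}
\item[(a)] For $1\le|J|\le\omega_0$, take the row $\hat x_J$.
\item[(b)] For $|J|>\omega_0$ and $q=q_{|J|}$, take the row
$\cos\theta_0\,\hat x_J+\sin\theta_0\,v_q$. The vector
$\sin\theta_0\,\hat x_J-\cos\theta_0\,v_q$ is a direction of type $q$ with index set $J$.
\item[(c)] For each direction $f$ with index set $I$, each $J$ disjoint from $I$ with
$|J|>\omega_0$, and $s=\pm1$, take the row $\cos\theta\,\hat x_J+s\sin\theta\,f$. The vector
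$\sin\theta\,\hat x_J-s\cos\theta\,f$ is a direction of the same type as $f$, with index
set $I\cup J$.
\item[(d)] For each direction $f$ of type $q$ and $s=\pm1$, take the row
$\sin\phi_q\,f+s\cos\phi_q\,w_q$.
\end{itemize}
The recursion in (c) stops because the index sets grow. We say that the rows in
(a)--(c) \emph{belong to} $J$. They equal $\hat x_J+O(\theta)$. A direction $f$ of type
$q$ with index set $I$ lies in $\spn\{v_q,\,e_j:j\in I\}$. Its component in $X$ has norm at
most $\theta\sqrt N$, and $|v_q^Tf|\le\cos\theta_0$.

Let $Q$ be the orthogonal projector onto $X^\perp$. For each row $a$ above, the
compression of $Q$ to $a^\perp$ has trace in $[2p-1,2p]$. Every real symmetric matrix is
orthogonally similar to one with constant diagonal \cite{Horn}. So $a^\perp$ has an
orthonormal basis whose vectors $a'$ satisfy
\begin{equation}\label{eqbasis}
\frac1{n-1}\le\|Qa'\|^2\le\frac{2p}{n-1}.
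\end{equation}
Append all these bases as rows. The resulting matrix $A$ is a stack of orthogonal
matrices, so it has unit rows and satisfies \eqref{eqorth}.

\emph{Proof of} (i). If $x_k=y_k$, then $u_k=0$ or $u_k=x_{J_k}$ with
$|J_k|\le\omega_0$. In the second case a row of (a) is parallel to $u_k$. All rows are
unit vectors, so the selected row is parallel to $u_k$ as well. Thus $x_k=y_k$ for all
$k$. A given column is still undrawn after $k$ outer iterations with probability
$\alpha^{\omega k}$, and (i) follows.

\emph{Proof of} (ii). Assume $\mathcal E$. Then $|J_0|>\omega_0$ and
$q:=q_{|J_0|}=q_\omega$. Write $\phi=\phi_q$. We prove that for all $k\ge1$
\begin{equation}\label{eqinv}
y_k-x_k=\xi f+\zeta w_q,\qquad\xi\ne0,\qquad\|y_k-x_k\|\le\theta\|y_k\|,
\end{equation}
where $f$ is a direction of type $q$ with index set contained in
$J_0\cup\cdots\cup J_{k-1}$.

We first choose $\theta$. Suppose that $k=0$ or that \eqref{eqinv} holds. If
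$J=J_k\ne\emptyset$, then $u_k=x_J+O(\theta)$ and $\|x_J\|\ge1$. The rows belonging to $J$
have residuals $\|x_J\|+O(\theta)$. For $J'\ne J$ we have
$0\le\hat x_{J'}^T\hat x_J\le(1-1/(4N))^{1/2}$. Together with \eqref{eqbasis}, this shows
that every other row has residual at most $(1-1/(4n))^{1/2}\|x_J\|+O(\theta)$.

If $J_k=\emptyset$, then $u_k=\xi f+\zeta w_q$. The better of the two rows (d) of $f$ has
residual
\[
|\xi|\sin\phi+|\zeta|\cos\phi\ge\|u_k\|\sin\phi .
\]
The rows (d) of a direction $f'\ne\pm f$ of type $q$ have smaller residuals, because
$\xi\ne0$. All other rows of (a)--(d) have residuals $O(\theta)\|u_k\|$. The appended rows
have residuals at most $(\sqrt{2p/(n-1)}+O(\theta))\|u_k\|$.

By \eqref{eqphi} we can therefore fix $\theta\in(0,\pi/4)$, independently of $x_*$ and
$\theta_0$, with the following effect. If $J_k\ne\emptyset$, the selected row belongs to
$J_k$. If $J_k=\emptyset$, it is, up to sign, a row (d) of $f$.

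We next choose $x_*$. A row (b) at step $0$ gives
$(\xi,\zeta)=(\|x_{J_0}\|\sin\theta_0,0)$. At a later step, the row (a) belonging to $J_k$
leaves $y_k-x_k$ unchanged. A row (c) formed from $J_k$ and $f$ replaces $f$ by the new
direction in (c), and a row (d) of $f$ keeps $f$. They act on the coefficients by
\begin{align}
\text{(c):}\quad(\xi,\zeta)&\mapsto(\|x_{J_k}\|\sin\theta-s\xi\cos\theta,\ \zeta),
\label{eqc}\\
\text{(d):}\quad(\xi,\zeta)&\mapsto(\xi\cos\phi-s\zeta\sin\phi)\,(\cos\phi,\,-s\sin\phi).
\label{eqd}
\end{align}
Consider the finitely many formal sequences of at most $K_0+1$ such steps, with
arbitrary disjoint sets and arbitrary signs, and put $\theta_0=\theta$ for the moment.
Let $J$ be the set in the last step of kind (b) or (c). The final $\xi$ depends on the
entries in $J$ only through $\|x_J\|$. It is an affine function of $\|x_J\|$, with slope
$\sin\theta$ or $\sin\theta\cos^2\phi\cos^i2\phi$ for some $i\ge0$. The slope is nonzero,
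so $\xi$ vanishes only for a null set of $x_*$. Fix $x_*$ outside all these null sets.

By continuity there is $\xi_0>0$ such that $|\xi|\ge\xi_0$ in all formal sequences whenever
$\theta_0$ is close to $\theta$. Fix such a $\theta_0<\theta$ that also satisfies
\begin{equation}\label{eqtheta}
2\sqrt N(\cos\theta_0-\cos\theta)<\xi_0(\sin\theta-\sin\theta_0\cos\theta_0).
\end{equation}

We now follow the actual run. At $u_0=x_{J_0}$, the row (b) belonging to $J_0$ beats the
rows (c), since $\cos\theta_0>\cos\theta$. This gives \eqref{eqinv} for $k=1$.

Let $1\le k\le K_0$, and suppose that \eqref{eqinv} holds and that the steps so far form a
formal sequence. If $|J_k|\le\omega_0$, the next step is of kind (a) or (d), and it does
not increase $\|y_k-x_k\|$. Otherwise let $J=J_k$. The row (c) formed from $J$, $f$ and
$s=\operatorname{sign}\xi$ has residual
\[
\|x_J\|\cos\theta+|\xi|\sin\theta .
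\]
Every different row (c) belonging to $J$ has a smaller residual, because its direction
is a unit vector orthogonal to $x_J$ and $w_q$. The row (b) belonging to $J$ has residual
at most $\|x_J\|\cos\theta_0+|\xi|\sin\theta_0\cos\theta_0$, which is smaller by
\eqref{eqtheta}. So \eqref{eqc} applies with $s\xi=|\xi|$, and $\xi^2$ grows by at most
$\theta^2\|x_J\|^2$. In each case the formal sequence is extended and \eqref{eqinv} is
preserved.

For $k\ge K_0$ we have $J_k=\emptyset$ and $y_k=x_*$. By \eqref{eqd}, $x_*-x_{K_0+1}$ is a
nonzero multiple of $\cos\phi\,f\pm\sin\phi\,w_q$. From then on the two rows (d) of $f$
alternate, and each step multiplies $\xi$ and the norm of the error by $\cos2\phi=\sqrt q$.
Thus \eqref{eqinv} persists, and (ii) follows.
\end{proof}

For unit rows, the bound of Lemma \ref{lemred} reads $\rho\le1-1/n$.
Theorem \ref{thmunit} with $p=1$ and large $n$ allows $q_\omega=1-9/n$ for all
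$\omega>\omega_0$. The mean-square factor then improves as $(1-1/n)^\omega$ up to any chosen
$\omega_0$, and it is at least $1-9/n$ from $\omega_0+1$ on. One more inner step can thus
reduce an arbitrarily large gain to a bounded one.

These effects come from the interaction of the inner steps with the greedy rule. If the
row $a$ is instead drawn with probability $\|a\|^2/\|A\|_F^2$, then \eqref{eqorth} gives
$\E(I-P_a)=I/n$. The orthogonal splitting used in \cite{ZF,Du} yields
\[
\E\|x_{k+1}-x_*\|^2=\alpha\,\E\|x_k-x_*\|^2+\tfrac1n\,\alpha^{\omega(k+1)}\|x_*\|^2,
\]
so the mean-square error is nonincreasing in $\omega$ at every step.

\section{A numerical example}\label{sec3}
This section shows that the simplest case of the effect already occurs with two
columns. The reported iteration counts are evaluated from a closed formula and refer to
exact arithmetic.

\begin{example}\label{ex}\em
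For an integer $c\ge2$, let $A$ consist of the rows $(c+1/c,0)$, $(c,1)$, $(c,-1)$ and
$c^2$ copies of $(0,\beta)$, where $\beta=\sqrt{3+c^{-4}}\in(1,2)$. Then $m=c^2+3$ and
$A^TA=(3c^2+2+c^{-2})I_2$.
\end{example}

At a multiple of a coordinate vector, the selected row is parallel to that vector. For
$\omega=1$ it follows by induction that $x_k=y_k$. For every $b$, the method is therefore
exact once both columns have been drawn, which takes three steps on average.

For $\omega\ge2$, both columns are drawn in the first outer iteration with probability
$1-2^{1-\omega}$, and then $u_0=x_*$. Let $x_*=(\xi,\zeta)^T$ with $1/c\le|\xi/\zeta|<c$.
For Gaussian $b$ this condition has probability $1-\frac4\pi\arctan\frac1c$. It implies
that $c|\xi|+|\zeta|$ exceeds both $(c+1/c)|\xi|$ and $\beta|\zeta|$, so one of the rows
$(c,\pm1)$ is selected. The new error is a multiple of $(1,\mp c)$. At this vector the
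other of the two rows has residual $2c$, which is again the largest. Hence
\begin{equation}\label{eqex}
\|x_k-x_*\|^2=\frac{(c|\zeta|-|\xi|)^2}{c^2+1}\Bigl(\frac{c^2-1}{c^2+1}\Bigr)^{2(k-1)}
\qquad(k\ge1).
\end{equation}

Table \ref{tab} lists the resulting counts for $x_*=(1,1)^T$ and $\varepsilon=10^{-6}$.

\begin{table}[!htbp]
\centering
\caption{Iteration counts for Example \ref{ex}.}\label{tab}
\begin{tabular}{lrrr}
\hline
$m\times n$ & $103\times2$ & $903\times2$ & $10003\times2$\\
\hline
$\omega=1$, mean & 3 & 3 & 3\\
$\omega\ge2$, on an event of probability $1-2^{1-\omega}$ & 324 & 2939 & 32757\\
\hline
\end{tabular}
\end{table}

The count for $\omega=1$ does not depend on $m$, whereas the count given by \eqref{eqex}
grows linearly in $m$. For the values $\omega=4$ and $\omega=6$ used in \cite{XYZ}, the
event in the second line has probability $7/8$ and $31/32$, respectively.

\section{Conclusions}\label{sec4}
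For matrices with orthogonal columns of equal length and the zero initial vector, the
sequences of convergence factors that the MEMRK method can have with high probability are
exactly the eventually constant sequences in $[0,1)$. The speed therefore need not be
monotone or unimodal in $\omega$, a good $\omega$ cannot always be found from $A$ alone, and
the constant in the factor $1-\sigma^2/\gamma$ cannot be improved for any $\omega$.
Prescribed behavior also occurs for Gaussian right-hand sides at a fixed tolerance, and
for matrices with unit rows.

The matrices are specially designed, so these results do not conflict with the gains
observed in \cite{XYZ}. In Theorem \ref{thmunit} the prescribed factor is guaranteed only
once the error is small. We do not know whether Theorems \ref{thmgauss} and
\ref{thmunit} hold with polynomially many rows, or whether unit rows and Gaussian
right-hand sides can be combined.

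\end{document}
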